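# Recovery of Structured Signals with Noisy Past Measurements as Prior Information: The Exact Asymptotic Minimax Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior information in compressed sensing often comes from earlier signals that were themselves measured compressively and in noise. We determine how the resulting errors accumulate under the best possible estimator. A sequence of $T$ signals starts from a known one, changes by a structured increment in each frame, and is observed through independent Gaussian measurements with Gaussian noise of variance $\sigma^2$. We fix $T$, let the dimensions grow, and take the worst case under an arbitrarily large fixed bound on the signal-to-noise ratio. For $n_1\times n_2$ matrices with increments of rank $r=o(\min\{n_1,n_2\})$ and $m$ measurements per frame, the minimax squared error in the last frame converges to
$$\sigma^2\Big[\prod_{a=1}^T\Big(1+\frac{\rho}{a}\Big)-1\Big],\qquad \rho=\lim\frac{r(n_1+n_2)}{m-r(n_1+n_2)}\in(0,\infty).$$
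It therefore grows like $T^\rho$. We prove a product formula for time-varying ranks and sample sizes, the same formula for block-sparse vectors with long blocks, and a different formula for vectors of vanishing relative sparsity. If the rank of the signal stays at most $Lr$ for a fixed $L$, the steady-state error is of order $\sigma^2L^\rho$, uniformly in time. The results are information-theoretic: our estimators do not run in polynomial time.

## I. Introduction

In compressed sensing (CS), a structured signal $x^\star\in\mathbb R^n$ is estimated from a few noisy measurements $y=Ax^\star+\nu$. A known signal $\phi$ resembling $x^\star$ can reduce the number of measurements. Zhang, Cui and Liu [1] showed this for the program
$$\min_x\ \|x\|_{\rm sig}-\lambda\langle x,\phi\rangle\quad\text{s.t.}\quad\|y-Ax\|_2\le\epsilon,$$
for sparse vectors, block-sparse vectors and low-rank matrices. Other methods use a support estimate [2], a penalty on $x-\phi$ [3], or prior subspaces [4], [5].

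These analyses treat the quality of the prior as given. In video, dynamic estimation and repeated medical scans, however, the prior is built from measurements of past signals. The model is then
$$y_t=A_tx_t+\nu_t,\qquad t=1,\dots,T,\tag{1}$$
where each increment $x_t-x_{t-1}$ is structured. The error in one frame affects the prior for the next. To know what such prior information is worth, one must know how fast this error has to grow.

One line of work proves stability of particular recursions [6], [7]; see the review [8]. Its guarantees use restricted isometry of order at least the sparsity of the whole signal. Mota et al. [9] adapt the number of measurements to the quality of the prediction. Their guarantee is noiseless, and they point out the difficulty of extending it to noise. Ba et al. [10] give error bounds for a batch convex program with sparse increments.

Another line gives exact errors for a single frame. For convex regularization, the worst-case error has the form $\sigma^2D/(m-D)$, where $D$ is a statistical dimension [11], [12]. Donoho, Johnstone and Montanari [13] relate recovery thresholds to minimax denoising. Romanov and Gavish [15] use optimal singular value shrinkage [14] within message passing to approach the dimension count for low-rank matrices.

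In this paper we find the exact asymptotic minimax error for (1), over all estimators, in the Gaussian, fixed-$T$ setting of Section II. Suppose frame $t$ has $m_t$ measurements and its increment has $D_t$ degrees of freedom. For matrices whose increments have rank small compared with both sides, and for block-sparse vectors with long blocks, the answer is the limit of
$$\sigma^2\left[\prod_{t=1}^T\left(1+\frac{D_t}{\sum_{\tau\ge t}(m_\tau-D_\tau)}\right)-1\right].\tag{2}$$
This holds whenever the denominators are asymptotically positive, and the error is infinite otherwise. For example, with twice as many measurements as degrees of freedom in each frame, the error after $T$ frames is $T\sigma^2$.

The main difficulty is the upper bound for matrices. The increments may overlap, cancel one another, or be too weak to detect. We show that none of these effects is worse than a sequence of strong, mutually orthogonal increments.

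Several tools are borrowed. Gaussian conditioning comes from the analysis of message passing [16], [17]. The overlap recursion in Appendix C is of the type used in [18], and starting such a recursion from weak side information is a device from [19]. The sparse lower bound uses the power allocation of [20] and follows the approach to all-or-nothing phenomena in [21].

Section II gives the model and tools. Section III contains the main results. Section IV interprets them and treats the steady state, and Section V concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $P_{\mathcal L}$ for the orthogonal projection onto $\mathcal L$.

### A. Minimax Error

In (1), $A_t\in\mathbb R^{m_t\times n}$ has i.i.d. $N(0,1)$ entries and $\nu_t\sim N(0,\sigma^2I)$, all independent. The initial signal $x_0=\phi$ and the noise level $\sigma>0$ are known. By translation and scaling, we take $\phi=0$ and $\sigma=1$.

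Let $\mathcal X$ be a class of sequences $(x_1,\dots,x_T)$, and let $\mathcal X_B$ consist of its members with $\max_t\|x_t\|\le B$. The class comes with complexity parameters $D_1,\dots,D_T$. We fix $T$ and let a scale parameter $N$ tend to infinity, with
$$m_t/N\to\mu_t\in(0,\infty),\qquad D_t/N\to\delta_t\in(0,\infty).$$
Define
$$M_t=\sum_{\tau\ge t}\mu_\tau,\qquad S_t=\sum_{\tau\ge t}(\mu_\tau-\delta_\tau).$$
We call $S_t$ the *surplus* at time $t$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the signals under consideration.

The class has *minimax error* $e^\star\in[0,\infty]$ if both of the following hold. Estimators may use all frames and may be randomized.

- **Upper bound.** For every $e>e^\star$ and every $B$, some estimator has $\|\hat x_T-x_T\|^2\le e$ w.h.p. on $\mathcal X_B$.
- **Lower bound.** For every $e<e^\star$ there is a $B$ such that every estimator has $\sup_{\mathcal X_B}\mathbb P(\|\hat x_T-x_T\|^2>e)\to1$.

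### B. Procedures with Advice

An *advised procedure* reads the data and, a bounded number of times, receives a value $h$ from an adviser. The adviser knows the signal and the data, has private randomness drawn at the start, and draws $h$ from a law of its choice. For each piece of advice, the procedure specifies a *reference law* that depends only on the data and the earlier advice. The *cost* of the piece is the logarithm of the density, at $h$, of the adviser's law with respect to the reference law. Costs add.

Naming one of $J$ options costs $\log J$. Drawing from $N(\Delta,\gamma^2I)$ against the reference $N(0,\gamma^2I)$ costs
$$\frac{\|\Delta\|^2}{2\gamma^2}+O_P\Big(\frac{\|\Delta\|}{\gamma}\Big).\tag{3}$$
Cheap advice can be replaced by random guessing.

**Lemma 1.** *Fix $\kappa>0$ and $e\ge0$, and withhold $\lfloor\kappa N\rfloor$ measurements of frame $T$ from both procedure and adviser. Suppose that for every $\varepsilon>0$ some advised procedure w.h.p. has cost at most $\varepsilon N$ and outputs $p$ with $\|p-x_T\|^2\le e$. Then, for every $e'>e$, an estimator without advice has squared error at most $e'$ w.h.p.*

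### C. Some Useful Facts

**Fact 1** (Gaussian conditioning [16], [17]). *Let $G$ be a standard Gaussian matrix. Reveal products $Gf$ and $G^\top q$ one at a time. Each $f$ or $q$ is determined by the history, which consists of earlier products and randomness independent of $G$. Let $\mathcal R$ and $\mathcal L$ be the spans of the vectors $f$ and $q$ used so far. Given the history, $P_{\mathcal L^\perp}GP_{\mathcal R^\perp}$ is standard Gaussian on $\mathcal L^\perp\otimes\mathcal R^\perp$.*

In particular, suppose the next $f$ is a unit vector orthogonal to $\mathcal R$. With an auxiliary standard Gaussian vector $\xi'$, the vector
$$\xi=P_{\mathcal L^\perp}Gf+P_{\mathcal L}\xi'\tag{4}$$
is standard Gaussian and independent of the history. The same holds for $G^\top$, and jointly for several independent matrices.

**Fact 2** ([22]–[24]). *Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$.*

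1. *With probability at least $1-2e^{-u^2/2}$, all its singular values are within $\sqrt b+u$ of $\sqrt a$.*
2. *If $g$ is an independent standard Gaussian vector, then $\|G^\dagger g\|^2$ has the law of $\chi^2_b/\chi^2_{a-b+1}$, with independent numerator and denominator.*
3. *Among balls of a given radius, a centered Gaussian law gives the most mass to the centered one.*

**Fact 3** (Random coding; see [25]). *Draw $J$ independent codewords from one input law, and send a uniformly chosen one through a channel. The mutual information between the codebook and the output is at most $\mathbb E\log(1+e^{\imath}/J)$, where $\imath$ is the information density of an input–output pair.*

Fact 3 is Jensen's inequality applied to the codewords that were not sent, so it holds for continuous alphabets.

## III. Performance Guarantees

We first prove a general theorem and then specialize it. For weights $w_1,\dots,w_T>0$, write $W_t=\sum_{\tau\ge t}w_\tau$. The theorem uses two conditions on $\mathcal X$.

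**Condition (U).** Fix any $B$, any weights and any $\varepsilon>0$. Let the data be $z_t=x_t+(Nw_t)^{-1/2}g_t$, with independent standard Gaussian $g_t$. Then some advised procedure, w.h.p. on $\mathcal X_B$, has cost at most $\varepsilon N$ and satisfies
$$\sum_{\tau\ge t}w_\tau\|\hat x_\tau-x_\tau\|^2\le\sum_{\tau=1}^T\delta_\tau\min\Big\{1,\frac{W_t}{W_\tau}\Big\}+\varepsilon\quad\text{for all }t.\tag{5}$$

**Condition (L).** For any $\varrho,\varepsilon>0$ there are a constant $B$, vectors $b_t$, and mutually orthogonal subspaces $E_t$ with $\dim E_t/N\to\delta_t$, such that the following holds. If $\theta=\sum_t\theta_t$ is uniform in the ball of radius $\varrho$ in $\bigoplus_tE_t$, then w.h.p. there is a sequence $x(\theta)\in\mathcal X_B$, measurable in $\theta$, with
$$\Big\|x_t(\theta)-b_t-\sum_{\tau\le t}\theta_\tau\Big\|\le\varepsilon\quad\text{for all }t.\tag{6}$$

**Theorem 1.** *If $\mathcal X$ satisfies (U) and (L), its minimax error is*
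$$e^\star=\prod_{t=1}^T\Big(1+\frac{\delta_t}{S_t}\Big)-1\tag{7}$$
*when all $S_t>0$, and is infinite otherwise.*

*Proof of the upper bound.* Assume all $S_t>0$, and fix $B$ and $e>e^\star$. Withhold $\lfloor\kappa N\rfloor$ measurements of frame $T$. For small $\kappa$, the value of (7) for the remaining measurements is still below $e$. We keep the same notation for those measurements and construct a procedure to which Lemma 1 applies.

Fix a small $\eta\in(0,1/3)$ and an integer $K>T\log(1+B^2)/\log(1+\eta)$. The procedure runs for $K$ rounds and maintains estimates $p_t$, initially zero. The quantities
$$v_t=1+\|x_t-p_t\|^2$$
will never increase, so they stay in $[1,1+B^2]$.

*Step 1: a Gaussian observation of each frame.* Fix a frame and drop its index. Put $G=[A,\ \nu]$. If $p^{(k)}$ is the estimate at the start of round $k$, let $u_k=(x-p^{(k)},1)$. The residual $Gu_k=y-Ap^{(k)}$ is observable.

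Let $f_k$ be the Gram–Schmidt vectors of $u_1,u_2,\dots$, and let $q_k$ be those of the residuals. Let $\mathcal R_k$ and $\mathcal L_k=G\mathcal R_k$ be the corresponding spans. In round $k$, reveal $Gf_k$ and then $G^\top q_k$.

By Fact 1, $P_{\mathcal L_{k-1}^\perp}Gf_k$ is standard Gaussian on a space of dimension at least $m-K$. Its direction is $q_k$, and its length is $\sqrt m+O_P(1)$. Moreover, $\langle q_k,Gf_j\rangle=0$ for $j<k$. Applying (4) to $G^\top q_k$ gives
$$G^\top q_k=\sqrt m\,f_k+\xi_k+O_P(1),\tag{8}$$
where the remainder is measured in norm. The vectors $\xi_k$ are independent standard Gaussians over all rounds and frames. If $u_k\in\mathcal R_{k-1}$, we instead set $f_k=q_k=0$, take an auxiliary $\xi_k$, and give this index coefficient zero below.

Write $u_k=\sum_{j\le k}c_jf_j$, so that $\|c\|^2=v$. The adviser names the coordinatewise rounding $c'$ of $c$ to a grid $\beta\mathbb Z$. There are only $O(1)$ possibilities. Take $\beta$ small enough that $|\|c'\|^2/v-1|\le\eta/2$. Writing $\bar\xi_j$ for the first $n$ coordinates of $\xi_j$, we obtain from (8)
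$$p^{(k)}+\frac1{\sqrt m}\sum_jc'_jA^\top q_j=x+\frac1{\sqrt m}\sum_jc_j'\bar\xi_j+\Delta,\qquad\|\Delta\|\le\beta\sqrt K+o_P(1).$$
The left side is observable. Define
$$w=\frac{\mu}{(1+\eta)\|c'\|^2},\qquad\gamma^2=\frac1{Nw}-\frac{\|c'\|^2}{m}.$$
For large $N$ we have $\gamma^2\ge\eta/(2m)$. Also,
$$(1-2\eta)\mu\le wv\le\mu.\tag{9}$$
The adviser supplies $h=-\Delta+\gamma g$, with fresh standard Gaussian $g$, against the reference $N(0,\gamma^2I)$. By (3), this costs at most $mK\beta^2/\eta+o_P(N)$. Adding $h$ produces
$$z=x+\frac1{\sqrt m}\sum_jc'_j\bar\xi_j+\gamma g.\tag{10}$$

*Step 2: denoising.* Apply the procedure of (U) to the vectors $z_t$, with the weights $w_t$ just defined. For any deterministic choice of the coefficient vectors $c'$, the vectors (10) have exactly the law required in (U). There are $O(1)$ such choices. A union bound therefore gives (5) and the cost bound w.h.p. for the actual, adaptive choice.

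Put $v_t'=1+\|x_t-\hat x_t\|^2$. The adviser names the frames with $v'_t\le v_t/(1+\eta)$, and in these frames $p_t$ is replaced by $\hat x_t$. All new estimates depend only on the signal, the revealed products and independent randomness. Thus Fact 1 applies again in the next round.

W.h.p. the total cost is at most
$$\big(K\varepsilon+K^2\beta^2M_1/\eta+o(1)\big)N.$$
With $\eta$ fixed, this is an arbitrarily small multiple of $N$.

*Step 3: a round without progress.* Each replacement reduces $\prod_tv_t$ by a factor of at least $1+\eta$. Hence some round makes no replacement. In that round, (9) gives $w_tv'_t\ge(1-3\eta)\mu_t$ for all $t$. Substituting in (5),
$$(1-3\eta)M_t-W_t\le\sum_{\tau\ge t}\delta_\tau+W_t\sum_{\tau<t}\frac{\delta_\tau}{W_\tau}+\varepsilon .$$
Put $\zeta=3\eta M_1+\varepsilon$ and $\Lambda_t=1+\sum_{\tau\le t}\delta_\tau/W_\tau$. We may assume $\zeta<\min_tS_t$. The last inequality implies $S_t-\zeta\le W_t\Lambda_{t-1}$. Consequently,
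$$\Lambda_t=\Lambda_{t-1}+\frac{\delta_t}{W_t}\le\Lambda_{t-1}\Big(1+\frac{\delta_t}{S_t-\zeta}\Big).$$
Since $W_T=w_T$ and $\mu_T=S_T+\delta_T$, (9) yields
$$v_T\le\frac{\mu_T}{W_T}\le\frac{S_T+\delta_T}{S_T-\zeta}\prod_{t<T}\Big(1+\frac{\delta_t}{S_t-\zeta}\Big).$$
Later rounds do not increase $v_T$. For small $\eta$ and all sufficiently small $\varepsilon$, the right side is at most a fixed number below $1+e$. Lemma 1 completes the upper bound. ∎

*Proof of the lower bound.* First suppose all $S_t>0$.

*Step 1: the linear model.* Let $d_t=\dim E_t$ and suppose $x_t=b_t+\sum_{\tau\le t}\theta_\tau$ exactly. Since the $E_t$ are orthogonal, frame $t$ observes $(\theta_1,\dots,\theta_t)$ through a standard Gaussian matrix. We claim that the error $\omega$ of joint least squares satisfies
$$1+\|\omega\|^2\ \overset{d}{=}\ \prod_{t=1}^T\left(1+\frac{\chi^2_{d_t}}{\chi^2_{1+\sum_{\tau\ge t}(m_\tau-d_\tau)}}\right),\tag{11}$$
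with all chi-square variables independent.

After subtracting $A_Tb_T$, write the last frame as $G\theta_T+G'\theta_{<T}+\nu_T$. Rotate its rows into the range of $G$ and the orthogonal complement. The complement gives $m_T-d_T$ standard Gaussian measurements of $\theta_{<T}$. Merging these with frame $T-1$ gives a problem with $T-1$ frames and the same surpluses, whose least-squares error is $\omega_{<T}$.

The remaining error is $\omega_T=G^\dagger(\nu_T-G'\omega_{<T})$. The reduced problem is independent of $G$ and of the rotated rows of $(G',\nu_T)$ in the range of $G$. Given $\omega_{<T}$, the vector $\omega_T$ therefore has the law of $(1+\|\omega_{<T}\|^2)^{1/2}G^\dagger g$. Fact 2 and induction prove (11).

*Step 2: a bounded parameter.* Fix $0\le e<e_1<e^\star$ and put $a=\sqrt{e^\star+1}$. By (11), there is $c>0$ such that, for large $N$,
$$\mathbb P(\|\omega\|^2\le e_1)+\mathbb P(\|\omega\|>a)\le\exp(-2cN).$$
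Let $\theta$ be uniform in the ball of radius $\varrho$. Given the matrices, $\theta+\omega$ is sufficient, and $\omega$ is a centered Gaussian independent of $\theta$. When $\|\omega\|\le a$, this statistic lies in the ball of radius $\varrho+a$. For each value of the statistic, extend the integral over $\theta$ to the whole space and apply part 3 of Fact 2. Every estimator then satisfies
$$\mathbb P(\|\hat\theta-\theta\|^2\le e_1)\le\mathbb P(\|\omega\|>a)+\Big(1+\frac a\varrho\Big)^{\sum_td_t}\mathbb P(\|\omega\|^2\le e_1)\le\exp(-cN),$$
provided $\varrho$ is a large enough constant.

*Step 3: the actual signals.* Apply (L) with this $\varrho$, choosing $\varepsilon$ so that $\sqrt e+\varepsilon\le\sqrt{e_1}$ and $\varepsilon^2M_1<c$. Given $\hat x_T$, let $\hat\theta$ be the projection of $\hat x_T-b_T$ onto $\bigoplus_tE_t$. By (6), squared error at most $e$ for $x_T(\theta)$ implies squared error at most $e_1$ for $\theta$.

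Let $\Delta_t$ be the vector inside the norm in (6). Under $x(\theta)$, the log-likelihood ratio against the linear model is $\frac12\sum_t\|A_t\Delta_t\|^2+O_P(\sqrt N)$. This is at most $\varepsilon^2M_1N$ w.h.p. The success probability, averaged over the admissible $\theta$, is thus at most
$$o(1)+(1+o(1))\exp\big((\varepsilon^2M_1-c)N\big)\to0.$$

Finally, suppose some $S_t\le0$. Add measurements to frame $T$ until the smallest surplus is positive but arbitrarily small. Extra measurements can only help, while (7) becomes arbitrarily large. ∎

**Remark 1.** Individual frames may have $m_t<D_t$. Only the cumulative surpluses must be positive.

We now turn to specific structures. The lemmas are proved in the Appendix.

### A. Low Rank Matrices

Let $X_t\in\mathbb R^{n_1\times n_2}$, identified with a vector in (1). Consider the class
$$\operatorname{rank}(X_t-X_{t-1})\le r_t,\qquad R:=\sum_tr_t=o(\min\{n_1,n_2\}),\qquad D_t=r_t(n_1+n_2).\tag{12}$$
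The ranks may be fixed or growing. No condition is imposed on the aspect ratio, the singular vectors, or the smallest nonzero singular values.

The form of (5) comes from a deterministic inequality.

**Lemma 2.** *Let $F_0=0$ and $\operatorname{rank}(F_t-F_{t-1})\le r_t$. If $\sum_tw_tF_tF_t^\top\preceq I$, then for every $t$,*
$$\sum_{\tau\ge t}w_\tau\|F_\tau\|^2\le\sum_{\tau=1}^Tr_\tau\min\Big\{1,\frac{W_t}{W_\tau}\Big\}.$$

**Lemma 3.** *The class (12) satisfies (U) and (L).*

Theorem 1 and Lemma 3 give our main result.

**Theorem 2.** *The class (12) has minimax error (7) if all $S_t>0$, and infinite minimax error otherwise. In particular, suppose $r_t=r$, $m_t=m$ and $D=r(n_1+n_2)$, with $D/(m-D)\to\rho\in(0,\infty)$. Then*
$$e^\star=\Pi_T(\rho)-1,\qquad\Pi_T(\rho):=\prod_{a=1}^T\Big(1+\frac\rho a\Big)=\frac{\Gamma(T+1+\rho)}{\Gamma(T+1)\Gamma(1+\rho)}.$$

**Remark 2.** As $T\to\infty$, we have $\Pi_T(\rho)\sim T^\rho/\Gamma(1+\rho)$. For $T=1$, the minimax error is $\rho$. Thus the error for one frame is also the exponent of growth over many frames.

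**Remark 3.** Take $T=2$. The first frame is a reference scan of a rank-$r_1$ matrix, and the second is a follow-up that differs by rank $r_2$. When both surpluses are positive, the minimax error for the follow-up is the limit of
$$\Big(1+\frac{D_1}{m_1+m_2-D_1-D_2}\Big)\Big(1+\frac{D_2}{m_2-D_2}\Big)-1 .$$
The first factor is the price of having a measured reference in place of an exact one.

### B. Block Sparse Vectors

Divide the coordinates into $l$ blocks of size $k$. Let $x_t-x_{t-1}$ be supported on at most $s_t$ blocks, and assume
$$s:=\sum_ts_t\le l,\qquad 1+\log(l/s)=o(k),\qquad D_t=ks_t.\tag{13}$$

**Lemma 4.** *The class (13) satisfies (U) and (L).*

Applying Theorem 1 again gives the following.

**Theorem 3.** *The class (13) has minimax error (7) if all $S_t>0$, and infinite minimax error otherwise.*

### C. Sparse Vectors

Let $x_t-x_{t-1}\in\mathbb R^n$ be $s_t$-sparse, and assume
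$$s:=\sum_ts_t,\qquad\ell:=\log(n/s)\to\infty,\qquad D_t=2s_t\ell.\tag{14}$$
Here the complexity comes from locating the changes, and the continuous dimension $s$ is $o(N)$. The answer differs from (7) and has a separate proof in Appendix E.

**Theorem 4.** *For all positive $\mu_t$ and $\delta_t$, the class (14) has minimax error*
$$e^\star=\exp\Big(\sum_{t=1}^T\frac{\delta_t}{M_t}\Big)-1 .$$

**Remark 4.** With constant rates, this grows like $T^{\delta/\mu}$. The exponent in Theorems 2 and 3 is $\delta/(\mu-\delta)$.

## IV. Geometrical Interpretation

### A. Interpretation of the Product Formula

Near a strong increment, the low-rank matrices form a nearly flat set of dimension about $D_t$. The hardest sequences make these flat pieces mutually orthogonal.

Measurements then pass backward in time. The last frame spends $D_T$ of its measurements on its own increment and leaves the rest for older increments. Errors pass forward. The error in the older increments acts as extra noise for increment $t$, and fitting that increment multiplies the total noise by $1+\delta_t/S_t$.

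The upper bound shows that nothing worse can happen. Lemma 2 controls overlapping increments. Inequality (18) in the Appendix controls the effect of weak singular values, where the flat approximation fails.

For comparison, suppose we know the subspaces $E_t$ but freeze each past estimate, fitting only the newest increment by least squares. By Fact 2, every frame then multiplies the total noise by $1+\rho$. The table evaluates both formulas at $T=10$.

| $m/D$ | $\rho$ | Minimax error $\Pi_{10}(\rho)-1$ | Frozen past $(1+\rho)^{10}-1$ |
|---|---|---|---|
| $3/2$ | $2$ | $65$ | $59048$ |
| $2$ | $1$ | $10$ | $1023$ |
| $3$ | $1/2$ | $2.70$ | $56.67$ |

### B. Guidance for Long Sequences

If the signal itself stays low rank, the growth stops. In the next result, $T$ may grow arbitrarily fast with the dimensions.

**Corollary 1.** *Fix an integer $L\ge1$. Let $X_0=0$, $\operatorname{rank}X_t\le Lr$ and $\operatorname{rank}(X_t-X_{t-1})\le r$, where $r=o(\min\{n_1,n_2\})$. Let $m$ and $\rho$ be as in Theorem 2. Uniformly over $T\ge\lceil(1+\rho)L\rceil$, the lower bound of Section II-A holds for*
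$$e<\Pi_L(\rho)-1,$$
*and the upper bound holds for*
$$e>(1+\rho)(2+\rho)^\rho\,\Pi_L(\rho)-1 .$$

*Proof.* For the lower bound, keep the signal zero until time $T-L$ and apply Theorem 2 to the last $L$ frames.

For the upper bound, use only the last $H=\lceil(1+\rho)L\rceil$ frames. Treat the first signal in this window as an increment of rank at most $Lr$ from zero. The product in (7) becomes
$$\frac{H}{H-(L-1)\rho}\,\Pi_H(\rho).$$
The first factor is at most $1+\rho$. Moreover, $\Pi_H(\rho)/\Pi_L(\rho)\le(H/L)^\rho\le(2+\rho)^\rho$. ∎

For fixed $\rho$, the steady-state error is therefore of order $L^\rho$, and a window of about $(1+\rho)L$ frames attains this order. The factor between the two bounds tends to one as $\rho\to0$. Hence, for a fixed target $e>0$, the required sampling ratio satisfies
$$\frac{m}{r(n_1+n_2)}\sim\frac{\log L}{\log(1+e)},$$
where the dimensions tend to infinity first and $L$ afterwards.

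## V. Conclusion

We have determined the asymptotic minimax error of recovering a structured signal when its prior information consists of noisy Gaussian measurements of finitely many predecessors. For increments of low relative rank, the error follows the product formula (2). At constant rates it grows polynomially in time, with exponent $D/(m-D)$. We have not treated polynomial-time estimation, ranks proportional to the matrix sides, or signal-to-noise ratios that grow with the dimension.

## Appendix

### A. Proof of Lemma 1

Condition on the available data and the adviser's private randomness. W.h.p., the conditional probability of a successful output with cost at most $\varepsilon N$ is at least $1/2$. In that case, drawing the advice from the reference laws succeeds with probability at least $\frac12\exp(-\varepsilon N)$. So $\lceil\exp(2\varepsilon N)\rceil$ independent reference runs contain a successful output w.h.p.

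Let $(A',y')$ be the $m'$ withheld measurements. For each candidate $p$,
$$\|y'-A'p\|^2\overset d=(1+\|p-x_T\|^2)\chi^2_{m'}.$$
By a union bound, all these chi-square variables are $m'(1+O(\sqrt{\varepsilon/\kappa}))$ w.h.p. Choose the candidate with the smallest residual, and take $\varepsilon$ small. ∎

### B. Proof of Lemma 2

Let $H=\sum_{j\ge t}w_jF_jF_j^\top\preceq I$. For $0\le\tau\le t$, define
$$\mathcal N_\tau=\{z:\ z^\top(F_j-F_{j-1})=0\text{ for all }j>\tau\}.$$
This space has codimension at most $\sum_{j>\tau}r_j$. For $z\in\mathcal N_\tau$ we have $z^\top F_j=z^\top F_\tau$ whenever $j\ge\tau$. If $\tau\ge1$, it follows that
$$z^\top Hz=W_t\|F_\tau^\top z\|^2\le\frac{W_t}{W_\tau}\|z\|^2.$$
On $\mathcal N_0$ the quadratic form vanishes.

Order the eigenvalues of $H$ decreasingly. By the Courant–Fischer theorem and $H\preceq I$, those with indices in $(\sum_{j>\tau}r_j,\sum_{j\ge\tau}r_j]$ are at most $\min\{1,W_t/W_\tau\}$, for each $1\le\tau\le T$. Those with indices above $\sum_jr_j$ vanish. Summing bounds $\operatorname{tr}H$ as claimed. ∎

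### C. Proof of Lemma 3

**Condition (U).** Write $X_t=UC_tV^\top$, where $U$ and $V$ have $R$ orthonormal columns and do not depend on $t$. Then $\|C_t\|\le B$, and the increments of $C_t$ have rank at most $r_t$. Rescale the data as
$$Y_t=\sqrt{Nw_t}\,UC_tV^\top+G_t,$$
with independent standard Gaussian $G_t$. Note that $R(n_1+n_2)\asymp N$.

*The procedure.* Fix a small $\alpha\in(0,1)$. The adviser supplies
$$\sqrt{2\alpha n_1}\,U+\Xi_0\qquad\text{and}\qquad\sqrt{2\alpha n_2}\,V+\Xi'_0,$$
where $\Xi_0,\Xi_0'$ are fresh standard Gaussian matrices. Against standard Gaussian references, the cost is $O(\alpha N)$ w.h.p. Let $\mathcal L_0$ and $\mathcal R_0$ be the column spaces of these two matrices. Define
$$\mathcal L_{k+1}=\mathcal L_k+\sum_tY_t\mathcal R_k,\qquad\mathcal R_{k+1}=\mathcal R_k+\sum_tY_t^\top\mathcal L_k .$$
We stop at a large constant $k$, so these spaces have dimension $O(R)$.

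The adviser then names each $P_{\mathcal L_k}X_tP_{\mathcal R_k}$ to an arbitrarily small fixed accuracy, using a net of the ball of radius $B$ in $\mathcal L_k\otimes\mathcal R_k$. This costs $O(R^2)=o(N)$. It remains to prove (5) for these projections.

*A recursion for the overlaps.* Put
$$O_k=U^\top P_{\mathcal L_k}U,\qquad O'_k=V^\top P_{\mathcal R_k}V,$$
with $\mathcal L_{-1}=\mathcal R_{-1}=\{0\}$. At step $k$, extend the orthonormal bases already chosen for $\mathcal R_{k-1}$ and $\mathcal L_{k-1}$ to bases of $\mathcal R_k$ and $\mathcal L_k$. Reveal $G_tf$ for the new right basis vectors, and then $G_t^\top q$ for the new left basis vectors.

By (4), each $G_tf$ differs from a fresh standard Gaussian vector $\xi_{t,f}$ by an element of $\mathcal L_{k-1}$. Hence $\mathcal L_{k+1}$ contains
$$\sqrt{Nw_t}\,UC_tV^\top f+\xi_{t,f}$$
for every $t$ and every basis vector $f$ of $\mathcal R_k$. Together with the initial advice, these vectors are the columns of a matrix $U\Gamma+\Xi$, where
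$$\Gamma\Gamma^\top=2\alpha n_1I+N\sum_tw_tC_tO'_kC_t^\top.$$
The columns of $\Xi$ are among $O(R)$ independent standard Gaussian vectors. Since $U$ is deterministic and $R=o(n_1)$, Fact 2 gives, w.h.p.,
$$\|U^\top\Xi\|_{\rm op}=o(\sqrt{n_1}),\qquad\|\Xi\|_{\rm op}\le(1+o(1))\sqrt{n_1}.$$
On this event, simultaneously for all $z\in\mathbb R^R$,
$$\begin{aligned}z^\top(I-O_{k+1})z&\le\min_h\|U(z-\Gamma h)-\Xi h\|^2\\&\le(1+o(1))\min_h\big(\|z-\Gamma h\|^2+n_1\|h\|^2\big)\\&=(1+o(1))\,z^\top(I+\Gamma\Gamma^\top/n_1)^{-1}z .\end{aligned}$$
This step does not require $\Gamma$ to be independent of $\Xi$. The same argument applies to $\mathcal R_{k+1}$, because $G_t^\top q$ differs from a fresh Gaussian vector by an element of $\mathcal R_k$.

Define $\psi(K)=K(I+K)^{-1}$ and
$$\Psi(Z)=\frac{(1-\alpha)N}{n_1}\sum_tw_tC_tZC_t^\top,\qquad\Psi'(Z)=\frac{(1-\alpha)N}{n_2}\sum_tw_tC_t^\top ZC_t .$$
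Absorbing the factor $1+o(1)$, we obtain w.h.p., for every step $k\ge-1$ of the procedure,
$$O_{k+1}\succeq\psi(\alpha I+\Psi(O'_k)),\qquad O'_{k+1}\succeq\psi(\alpha I+\Psi'(O_k)).\tag{15}$$

*Comparison with a fixed point.* The maps in (15) preserve the positive semidefinite order and are bounded by $I$. Iterating them from zero gives a fixed point
$$O=\psi(K),\quad K=\alpha I+\Psi(O'),\qquad O'=\psi(K'),\quad K'=\alpha I+\Psi'(O),\tag{16}$$
with $0\prec O,O'\prec I$.

Suppose $O'_k\succeq(1-\vartheta)O'$, where $0\le\vartheta\le1$. Monotonicity of $\psi$, followed by its scalar concavity on the eigenvalues of $K$, gives
$$O_{k+1}\succeq\psi\big((1-\vartheta)K+\vartheta\alpha I\big)\succeq(1-\vartheta)O+\frac{\vartheta\alpha}{1+\alpha}I\succeq\Big(1-\frac{\vartheta}{1+\alpha}\Big)O .$$
The same holds with the two sides exchanged. Starting from $k=-1$, we obtain $O_k\succeq(1-\vartheta_k)O$ and $O_k'\succeq(1-\vartheta_k)O'$, where $\vartheta_k=(1+\alpha)^{-k-1}$. Therefore
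$$\begin{aligned}\|X_t-P_{\mathcal L_k}X_tP_{\mathcal R_k}\|^2&=\|C_t\|^2-\operatorname{tr}(C_t^\top O_kC_tO'_k)\\&\le\|C_t\|^2-\operatorname{tr}(C_t^\top OC_tO')+2\vartheta_kB^2.\end{aligned}\tag{17}$$

*The error at the fixed point.* Put
$$F_t=K^{-1/2}C_t(O')^{1/2},\qquad F'_t=(K')^{-1/2}C_t^\top O^{1/2}.$$
We claim that
$$\|C_t\|^2-\operatorname{tr}(C_t^\top OC_tO')\le\|F_t\|^2+\|F'_t\|^2.\tag{18}$$
Express $C_t$ in eigenbases of $O$ and $O'$. Consider an entry corresponding to eigenvalues $a,b\in(0,1)$. Its square has coefficient $1-ab$ on the left. Since $K=O(I-O)^{-1}$, and likewise for $K'$, its coefficient on the right is
$$\frac{(1-a)b}{a}+\frac{(1-b)a}{b}\ \ge\ 2-a-b\ \ge\ 1-ab .$$
This proves (18).

By (16),
$$\sum_tw_tF_tF_t^\top\preceq\frac{n_1}{(1-\alpha)N}I,\qquad\sum_tw_tF'_tF_t'^\top\preceq\frac{n_2}{(1-\alpha)N}I .$$
Both sequences have increments of rank at most $r_t$. Apply Lemma 2 to each, and combine with (17) and (18):
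$$\sum_{\tau\ge t}w_\tau\|X_\tau-P_{\mathcal L_k}X_\tau P_{\mathcal R_k}\|^2\le\frac1{1-\alpha}\sum_\tau\frac{D_\tau}N\min\Big\{1,\frac{W_t}{W_\tau}\Big\}+2\vartheta_kW_1B^2 .$$
Choose $\alpha$ small, then $k$ large, and then the net accuracy. All choices and probability bounds are uniform over $\mathcal X_B$. This proves (U).

**Condition (L).** Partition the first $R$ standard basis vectors of $\mathbb R^{n_1}$ into matrices $U_t$ with $r_t$ columns. Define $V_t$ in $\mathbb R^{n_2}$ in the same way. Let
$$E_t=\{PV_t^\top+U_tQ^\top:\ \text{the first $R$ rows of $P$ and of $Q$ vanish}\}.$$
These spaces are mutually orthogonal, and $\dim E_t=r_t(n_1+n_2-2R)=(1+o(1))D_t$.

Put $\lambda=B_0/\sqrt R$. For $\theta_t=P_tV_t^\top+U_tQ_t^\top$, take the increment
$$(\lambda U_t+P_t)(V_t+Q_t/\lambda)^\top=\lambda U_tV_t^\top+\theta_t+P_tQ_t^\top/\lambda,$$
which has rank at most $r_t$. Set $b_t=\lambda\sum_{\tau\le t}U_\tau V_\tau^\top$, so that $\|b_t\|\le B_0$.

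Represent the uniform vector $\theta$ as a normalized Gaussian vector times a radius at most $\varrho$. Fact 2 gives $\|P_t\|_{\rm op}=O(\varrho\sqrt{n_1/N})$ w.h.p. Since $\|Q_t\|\le\varrho$ and $Rn_1=O(N)$,
$$\sum_t\|P_tQ_t^\top\|/\lambda=O(\varrho^2/B_0).$$
For large $B_0$, this proves (6) with $B=B_0+\varrho+\varepsilon$. ∎

### D. Proof of Lemma 4

For (L), let the $E_t$ be coordinate subspaces on disjoint sets of $s_t$ blocks, and take $b_t=0$.

For (U), the adviser names, for each $t$, a set of $s_t$ blocks containing the support of the increment. The cost is $\sum_t\log\binom l{s_t}=o(N)$. A block is estimated by zero until it is first named.

Suppose a block is named at time $\tau$ and next at time $\tau'$, where $\tau'=T+1$ if it is not named again. It is constant on $[\tau,\tau')$. Estimate it there by the $w$-weighted average of its observations. Its contribution on this interval to the left side of (5) is
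$$\frac{\chi_k^2}{N}\cdot\frac{\sum_{\max\{t,\tau\}\le j<\tau'}w_j}{\sum_{\tau\le j<\tau'}w_j}\le\frac{\chi^2_k}N\min\Big\{1,\frac{W_t}{W_\tau}\Big\}.$$
The chi-square variables for the blocks named at time $\tau$ sum to $\chi^2_{ks_\tau}=N(\delta_\tau+o_P(1))$. This proves (5). ∎

### E. Proof of Theorem 4

**Upper bound.** Withhold $\lfloor\kappa N\rfloor$ measurements of frame $T$, and let $m_t,\mu_t,M_t$ refer to the remaining ones. For $J\subset[n]$, let $\mathrm{RSS}_t(J)$ be the residual sum of squares from regressing $y_t$ on the columns of $A_t$ in $J$. Choose $\hat J$ to minimize
$$Q(J)=\sum_tm_t\log\frac{\mathrm{RSS}_t(J)}{m_t}+2\ell|J|\qquad\text{over }|J|\le s.$$

Let $\Omega$ be the set of coordinates that ever change, so that $|\Omega|\le s$. For $I\subset\Omega$, put
$$v_t(I)=1+\|(x_t)_{\Omega\setminus I}\|^2,\qquad\bar Q(I)=\sum_tm_t\log v_t(I)+2\ell|I|.$$
We have $\mathrm{RSS}_t(I)\overset d=v_t(I)\chi^2_{m_t-|I|}$. Since $s=o(N)$, a union bound gives $Q(I)=\bar Q(I)+o_P(N)$ uniformly in $I$.

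For nonempty $F\subset\Omega^c$ with $|I|+|F|\le s$, the ratios $Z_t=\mathrm{RSS}_t(I\cup F)/\mathrm{RSS}_t(I)$ are independent, with
$$Z_t\sim\mathrm{Beta}\Big(\frac{m_t-|I|-|F|}2,\frac{|F|}2\Big).$$
For fixed $\eta\in(0,1/2)$, the beta moment formula gives $\mathbb EZ_t^{-(1-\eta)m_t/2}\le\exp(O_\eta(s))$. Hence
$$\mathbb P\big(Q(I\cup F)\le Q(I)-h\big)\le\exp\big(O_\eta(s)-(1-\eta)(\ell|F|+h/2)\big).$$
There are at most $2^s$ sets $I$, and at most $\exp(\ell f+s)$ sets $F$ of size $f\le s$. Take $h=8\eta\ell s$ and apply a union bound. Since $\eta$ is arbitrary, $Q(I\cup F)\ge Q(I)-o_P(N)$ uniformly. Thus $\hat I=\hat J\cap\Omega$ satisfies
$$\bar Q(\hat I)\le\bar Q(I)+o_P(N)\quad\text{for all }I\subset\Omega.\tag{19}$$

Let $a_t$ be one plus the sum of $x_{T,i}^2$ over those $i\in\Omega\setminus\hat I$ whose last change occurs by time $t$. Then $a_0=1$ and $a_T=v_T(\hat I)$. Fix $\tau$, and form $I$ by adding to $\hat I$ all coordinates whose last change occurs at time $\tau$ or later.

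For $t\ge\tau$, we have $v_t(\hat I)\ge a_t$ and $v_t(I)=a_{\tau-1}$. For $t<\tau$, we have $v_t(\hat I)\ge v_t(I)$. Therefore (19) gives
$$\sum_{t\ge\tau}M_t\log\frac{a_t}{a_{t-1}}=\sum_{t\ge\tau}\mu_t\log\frac{a_t}{a_{\tau-1}}\le\sum_{t\ge\tau}\delta_t+o_P(1).$$
Multiply by $1/M_\tau-1/M_{\tau-1}\ge0$, with $1/M_0=0$, and sum over $\tau$. This yields $\log a_T\le\sum_t\delta_t/M_t+o_P(1)$.

Finally, fit least squares on $\hat J$ using the withheld measurements. By Fact 2 and $s=o(N)$, one plus the squared error equals $a_T(1+o_P(1))$. Let $\kappa\to0$.

**Lower bound.** Add $m'=\lfloor\kappa N\rfloor$ measurements $(A',y')$ to frame $T$, hidden from the estimator. Now let $m_t,\mu_t,M_t$ include them.

Choose $s$ disjoint sections of $J=\lfloor n/s\rfloor$ coordinates. Each section receives one spike, at an independent uniform position. Exactly $s_t$ spikes appear at time $t$, and they remain afterwards. Number the spikes in order of appearance, and let $n_i$ be the number of measurements that see spike $i$. Give spike $i$ the height $\sqrt{a_i-a_{i-1}}$, where now
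$$a_0=1,\qquad\log(a_i/a_{i-1})=2\log J/n_i .$$
Then $1+\|x_T\|^2=a_s\to\exp(\sum_t\delta_t/M_t)$, so the signals are bounded.

Let $A$ and $y$ collect all matrices and observations, and let $A^{(i)}$ be the columns in section $i$. By the chain rule for mutual information,
$$I(A;y)=\sum_iI(A^{(i)};y\mid A^{(>i)}).$$
The positions of spikes $j>i$ are independent of $A$, so also conditioning on them can only increase the $i$th term. We can then subtract those spikes. In the rows that see spike $i$, the earlier spikes and the noise together form independent Gaussian noise of variance $a_{i-1}$, since their columns are not conditioned on.

What remains is a Gaussian channel with $J$ random codewords. Its information density has mean $\frac{n_i}2\log(a_i/a_{i-1})=\log J$ and variance $n_i(1-a_{i-1}/a_i)\le2\log J$. Fact 3 gives
$$I(A;y)\le s\big(\log2+\sqrt{2\log J}\big)=o(N).$$

Fix $e<e'<\lim a_s-1$, and consider the event
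$$\mathcal E=\{\|y'-A'\hat x_T\|^2\le(1+e')m'\}.$$
Under the true law, $\mathbb P(\mathcal E)\ge\mathbb P(\|\hat x_T-x_T\|^2\le e)-o(1)$.

Each $\|x_t\|$ is deterministic, so the marginal law of $y$ is Gaussian with independent entries. Under the product of the marginals of $A$ and $y$, the vector $y'\sim N(0,a_sI)$ is therefore independent of $A'\hat x_T$. By Fact 2, $\mathcal E$ then has probability at most $\exp(-cN)$ for some $c>0$. Data processing yields
$$I(A;y)\ge cN\,\mathbb P(\mathcal E)-\log2.$$
Hence the average success probability tends to zero. Taking $\kappa$ small completes the proof. ∎
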